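# How accurately can a single branch stand in for a clade?

Claude

*Autonomous unpublished manuscript*

## Abstract

How many sites are needed to resolve a short edge that is surrounded by four clades? Martyn and Steel suggested an approximation: replace each clade by one taxon, on a branch whose 'effective length' matches the accuracy of maximum likelihood at the root of the clade. We determine the worst-case error of this approximation for long and for short effective branches. We use the two-state symmetric model with i.i.d. sites, and the task is to distinguish two specified trees that contain the same known clades. As the effective lengths grow, the approximation overstates the required sequence length by a factor of at most $4+o(1)$, whatever the sizes and shapes of the clades. The constant 4 is optimal. Replacing just one clade, of effective length at least $L$, divides the squared Hellinger distance by a worst-case factor that tends to 2 as $L\to\infty$, but equals $L^{-7+o(1)}$ as $L\to0$. The main tool is an extension of the optimal Khintchine inequality from sums of random signs to arbitrary trees. We also estimate the effective length by an electrical resistance, and give a version with non-optimal constants for symmetric models with more states.

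## 1. Background

The amount of sequence data needed to resolve a divergence is best understood for four taxa. Fischer and Steel (2009) studied an interior edge of length $l_0$ between four pendant edges of length $L$, where the requirement grows like $e^{bL}/l_0^2$ for a constant $b$. Martyn and Steel (2012) showed that, without a molecular clock, one long pendant edge already forces a bound of this form.

In applications, the four lineages usually lead to clades of many taxa. Mossel and Steel (2005) gave information-theoretic lower bounds in this setting. Martyn and Steel (2012, Section 4.3) proposed a way to reduce it to the four-taxon case under the two-state symmetric model. Suppose that a subtree hangs from an edge of length $l_i$, and that maximum likelihood (ML) misidentifies its root state with probability $p_i$. They replace the edge and the subtree by a single branch of length

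$$l_i+\tfrac12\log\frac1{1-2p_i}. \tag{1}$$

(We read their $p_i$ as the probability of error, as the formula requires.) They left the accuracy of this approximation open.

The approximation could conceivably be very poor. It keeps the ML estimate at each site but discards the confidence of that estimate. Imagine an observation that reveals the root state with a small probability $a$ and is otherwise blank. Its information content is of order $a$, while a single branch with the same ML accuracy carries information of order $a^2$. So we need to know how closely a tree can imitate such an observation.

The same issue arises in ancestral state reconstruction. Evans et al. (2000) bounded the ML advantage $1-2p$ from below by $1/(1+\Omega)$, where $\Omega$ is an effective resistance. For bounded edge parameters, Pemantle and Peres (2010) obtained an information bound that gives an upper bound of order $\Omega^{-1/2}$. Gu et al. (2020) drew attention to the quadratic gap between such bounds for regular trees near the reconstruction threshold. In that case it has been closed by Gaussian approximation (Yu and Polyanskiy, 2021; see also Jain et al., 2019). We are not aware of a corresponding result for arbitrary trees and branch lengths, where no Gaussian approximation need hold.

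In this paper, we prove that on every tree the $\chi^2$-information about the root is at most twice the square of the ML advantage. The constant 2 is optimal. For star trees with long edges, this reduces to the optimal Khintchine inequality of Szarek (1976).

We then apply the inequality to (1), for two specified trees with known clades. When all the effective branches are long, the approximation is correct to within a factor of $4+o(1)$ in sequence length, and no smaller constant is possible. When an effective branch is short, the error can be almost as large as the inverse seventh power of its length, and no larger. Finally, we close the gap between the resistance bounds up to a constant factor, and we discuss models with more states.

## 2. Preliminaries

Except in Section 5.2, sites evolve i.i.d. under the two-state symmetric model. The states are $\pm1$, with equal frequencies. The two ends of an edge of length $l$ differ with probability $(1-\theta)/2$, where $\theta=e^{-2l}$ is the *correlation* of the edge.

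A *clade* is a finite rooted tree with at least one edge and with positive edge lengths. Its leaves are observed and its root is not. If the root has degree one, its edge is the *stem*. A single taxon is a clade with one edge.

Let $P^+$ and $P^-$ be the distributions of the site pattern $s$ at the leaves, given root state $+1$ or $-1$. Put $\mu=(P^++P^-)/2$, and define the *magnetization* $m(s)$ by

$$P^\pm(s)=(1\pm m(s))\,\mu(s).$$

Thus $m(s)$ is the conditional mean of the root state. We have $|m|<1$, $\mu(-s)=\mu(s)$ and $m(-s)=-m(s)$. With expectations taken under $\mu$, let

$$a=\mathbb E|m|,\qquad x=\mathbb E\,m^2,\qquad y=\mathbb E\frac{m^2}{1-m^2}.$$

Here $x$ is the $\chi^2$-information about the root. The ML estimate of the root state is the sign of $m$, with ties broken by a fair coin, and its error probability is $p=(1-a)/2$. The *effective length* of the clade is

$$\ell=\tfrac12\log(1/a).$$

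Every clade can be built from single edges by two standard operations (see, for example, Borgs et al., 2006).

- *Extension* adds an edge of correlation $\theta$ above the root. This leaves $\mu$ unchanged and multiplies $m$ by $\theta$. In particular, $\ell$ agrees with (1).
- *Joining* identifies the roots of two clades. Since $P^\pm=P_1^\pm P_2^\pm$, we have

$$\mu=(1+m_1m_2)\,\mu_1\mu_2,\qquad m=\frac{m_1+m_2}{1+m_1m_2}. \tag{2}$$

Now let $T$ and $T'$ be two *backbone* trees on the leaf set $\{1,\dots,n\}$, with arbitrary non-negative edge lengths. In both of them, identify leaf $i$ with the root of a clade $C_i$. We observe the leaves of the clades and must decide between the two resulting trees.

To *collapse* a clade is to replace it by one edge of length $\ell$. Data from the collapsed tree have exactly the distribution obtained by replacing the clade's pattern, at each site, by its ML estimate. So collapsing can never make the decision easier.

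### 2.1. Hellinger distance and sequence length

Let $P\ne P'$ be the site pattern distributions of the two trees. Their Hellinger distance $d$ is given by

$$d^2=\sum_s\big(\sqrt{P(s)}-\sqrt{P'(s)}\big)^2.$$

Fix $\epsilon\in(0,\frac12)$. Let $k$ be the least number of sites from which some method identifies the generating tree with probability at least $1-\epsilon$, whichever tree it is. Write $\Phi$ for the standard normal distribution function, and put $z_\epsilon=\Phi^{-1}(1-\epsilon)$. The following facts are classical.

**Lemma 2.1.**

*(i) We have $(1-2\epsilon)^2/(4d^2)\le k\le\lceil 2\log(1/\epsilon)/d^2\rceil$.*

*(ii) Consider a sequence of pairs $(P,P')$ with $d\to0$. Suppose that, for each $\delta>0$, the patterns with $|\log(P'/P)|>\delta$ contribute $o(d^2)$ to $d^2$. Then $kd^2\to z_\epsilon^2$.*

*Proof:* The lower bound in (i) is from Steel and Székely (2002). For the upper bound, the likelihood ratio test on $j$ sites errs with probability at most $(\sum\sqrt{PP'})^j=(1-d^2/2)^j$.

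For (ii), take $j=\lfloor\tau^2/d^2\rfloor$ with $\tau>0$ fixed. Under the stated hypothesis, the log-likelihood ratio of the false tree to the true one converges in law to $N(-2\tau^2,4\tau^2)$ (Oosterhoff and van Zwet, 1979, Theorem 2). Both error probabilities of the likelihood ratio test therefore tend to $\Phi(-\tau)$, and this test minimizes their sum. So $j$ sites eventually suffice if $\tau>z_\epsilon$, and eventually fail if $\tau<z_\epsilon$. $\square$

## 3. A sharp bound on the information in a clade

For a general observation of a random bit, one can say only that $a^2\le x\le a$. Trees satisfy a much stronger bound.

**Theorem 3.1.** *Every clade satisfies*

$$a^2\le x\le2a^2\qquad\text{and}\qquad \mathbb E\,m^4\le3x^2.$$

*The constant 2 cannot be reduced.*

To see the link with Khintchine's inequality, take a star with edge correlations $\eta w_1,\dots,\eta w_N$ and let $\eta\to0$. Then $m/\eta$ converges to $\sum w_is_i$ with independent uniform signs $s_i$. The theorem gives Szarek's inequality $\sum w_i^2\le2(\mathbb E|\sum w_is_i|)^2$.

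Latała and Oleszkiewicz (1994) derived that inequality from the fact that random walk on the cube has twice the spectral gap on even functions that it has on odd ones. We follow their strategy. The new step is to construct a process with the same spectral property on the patterns of a tree, where the leaves are dependent and $m$ is nonlinear.

Given symmetric non-negative weights $w(s,s')$, define

$$\mathcal E(f,g)=\tfrac12\sum_{s,s'}w(s,s')\,(f(s)-f(s'))\,(g(s)-g(s')).$$

Call $f$ *even* if $f(-s)=f(s)$, and *odd* if $f(-s)=-f(s)$.

**Lemma 3.2.** *For each clade, there are such weights, with $w(-s,-s')=w(s,s')$, for which:*

*(a) $\mathcal E(m,f)=\mathbb E[mf]$ for every $f$;*

*(b) $\mathcal E(f,f)\ge\operatorname{Var}f$ for every odd $f$;*

*(c) $\mathcal E(f,f)\ge2\operatorname{Var}f$ for every even $f$.*

*Proof:* For a single edge, take $w(+1,-1)=\frac14$. Then $\mathcal E$ is the covariance and even functions are constant, so all three properties hold. Extension only rescales $m$, so the same weights continue to work. It remains to treat joining.

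We first derive an inequality for a clade that satisfies the lemma. Write $f^{\rm ev}(s)=(f(s)+f(-s))/2$. Even and odd functions are orthogonal both for $\mathcal E$ and for the covariance. Hence (b) and (c) give, for every $f$,

$$\mathcal E(f,f)\ge\operatorname{Var}f+\operatorname{Var}f^{\rm ev}. \tag{3}$$

For $|b|<1$, put $\varphi=1+bm$ and let $\mu^b$ be the probability distribution $\varphi\mu$. Let $\mathcal E^b$ be the form with weights $w(s,s')\varphi(s)\varphi(s')$. With primes denoting evaluation at $s'$, we have the identity

$$\varphi\varphi'(f-f')^2=(\varphi f-\varphi'f')^2-(\varphi-\varphi')(\varphi f^2-\varphi'f'^2).$$

By this identity, (a) and (3),

$$\begin{aligned}\mathcal E^b(f,f)&=\mathcal E(\varphi f,\varphi f)-\mathbb E[(\varphi-1)\varphi f^2]\\&\ge\mathbb E[\varphi f^2]-(\mathbb E[\varphi f])^2+\operatorname{Var}\big((\varphi f)^{\rm ev}\big).\end{aligned}$$

The first two terms of the last line make up the variance of $f$ under $\mu^b$. The class $[s]=\{s,-s\}$ has the same distribution under $\mu^b$ as under $\mu$, and $(\varphi f)^{\rm ev}$ is the conditional mean of $f$ given $[s]$ under $\mu^b$. The law of total variance therefore gives

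$$\mathcal E^b(f,f)\ge\mathbb E^b\big[\operatorname{Var}^b(f\mid[s])\big]+2\operatorname{Var}^b\big(\mathbb E^b[f\mid[s]]\big), \tag{4}$$

where the superscripts refer to $\mu^b$.

Now join two clades that satisfy the lemma. By (2), the pattern $s_2$ has distribution $\mu_2$, and the conditional distribution of $s_1$ given $s_2$ is $\mu_1^{m_2(s_2)}$. Define

$$\mathcal E(f,g)=\sum_{s_2}\frac{\mu_2(s_2)}{1-m_2(s_2)^2}\;\mathcal E_1^{m_2(s_2)}\big(f(\cdot,s_2),g(\cdot,s_2)\big)+(1\leftrightarrow2), \tag{5}$$

where the last term is the same sum with the clades interchanged. The weights of this form are non-negative, symmetric, and unchanged when all states are reversed.

To verify (a), fix $s_2$ and note that

$$m(s_1,s_2)-m(s_1',s_2)=\frac{(1-m_2^2)(m_1-m_1')}{(1+m_1m_2)(1+m_1'm_2)}.$$

The factors other than $m_1-m_1'$ cancel those introduced in (5). By (a) for the two smaller clades,

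$$\mathcal E(m,f)=\sum_{s_1,s_2}\mu_1\mu_2\,(m_1+m_2)f=\mathbb E[mf].$$

For (b) and (c), choose in each class $[s_i]$ a representative with $m_i\ge0$. Write $s_i$ as a sign $\sigma_i$ times this representative. Then $m_1=\sigma_1u$ and $m_2=\sigma_2v$, where $u$ and $v$ depend only on the classes. By (2), the two classes are independent. Given both classes, $(\sigma_1,\sigma_2)$ has distribution $(1+uv\sigma_1\sigma_2)/4$. In particular, given $[s_1]$ and $s_2$, the sign $\sigma_1$ has mean $uv\sigma_2$ and variance $1-u^2v^2$.

An odd function has the form $f=\alpha\sigma_1+\beta\sigma_2$, where $\alpha$ and $\beta$ depend only on the classes. Apply (4) in (5), keeping only its first term. With $\gamma=(1-u^2)/(1-v^2)$, we obtain

$$\begin{aligned}\mathcal E(f,f)&\ge\mathbb E\Big[(1-u^2v^2)\Big(\frac{\alpha^2}{1-v^2}+\frac{\beta^2}{1-u^2}\Big)\Big]\\&=\mathbb E\big[\alpha^2+\beta^2+\gamma\alpha^2v^2+\gamma^{-1}\beta^2u^2\big]\\&\ge\mathbb E[\alpha^2+\beta^2+2\alpha\beta uv]=\mathbb E f^2.\end{aligned}$$

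This is (b).

An even function has the form $f=\alpha+\beta(\sigma_1\sigma_2-uv)$, again with $\alpha$ and $\beta$ depending only on the classes. Its variance is $\operatorname{Var}\alpha+\mathbb E[\beta^2(1-u^2v^2)]$. Apply (4) in full, and bound the factors $1/(1-m_i^2)$ in (5) below by 1. This gives

$$\mathcal E(f,f)\ge2\,\mathbb E[\beta^2(1-u^2v^2)]+2\,\mathbb E\operatorname{Var}(\alpha\mid[s_2])+2\,\mathbb E\operatorname{Var}(\alpha\mid[s_1]).$$

Since the classes are independent, the Efron–Stein inequality shows that the last two terms sum to at least $2\operatorname{Var}\alpha$. This is (c). $\square$

*Proof of Theorem 3.1:* Jensen's inequality gives $a^2\le x$. The function $|m|$ is even, and its increments are no larger in absolute value than those of $m$. By Lemma 3.2,

$$2(x-a^2)\le\mathcal E(|m|,|m|)\le\mathcal E(m,m)=x,$$

so $x\le2a^2$. Similarly, $(r^2-r'^2)^2\le\frac43(r-r')(r^3-r'^3)$ for all real $r$ and $r'$. Hence

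$$2(\mathbb E\,m^4-x^2)\le\mathcal E(m^2,m^2)\le\tfrac43\mathcal E(m,m^3)=\tfrac43\mathbb E\,m^4,$$

which gives $\mathbb E\,m^4\le3x^2$.

Finally, consider a cherry whose two edges have correlation $\theta$. It has $a=\theta$ and

$$x/a^2=2/(1+\theta^2). \tag{6}$$

This ratio is unchanged by adding a stem, and it tends to 2 as $\theta\to0$. $\square$

### 3.1. Patterns that almost determine the root state

A rare pattern with $|m|$ close to 1 can carry a great deal of evidence about a short edge. The quantity $y$ measures this effect, and Theorem 3.1 does not control it. We need a second inequality.

**Proposition 3.3.** *Every clade satisfies*

$$(1+4y)\big(\mathbb E\sqrt{1-m^2}\big)^8\le1.$$

*Consequently $1+4y\le(1-a)^{-8}$. Moreover, uniformly over all clades,*

$$x\le y\le x+O(x^2)\qquad\text{as }x\to0. \tag{7}$$

*Proof:* By the symmetry of $m$,

$$R:=1+4y=\sum_s\frac{P^+(s)^2}{P^-(s)},\qquad B:=\mathbb E\sqrt{1-m^2}=\sum_s\sqrt{P^+(s)P^-(s)}.$$

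Both quantities multiply under joining. For a single edge, $RB^8=(1+3\theta^2)(1-\theta^2)^3$, which is at most 1 by the arithmetic–geometric mean inequality.

For extension, replace $m$ by $e^{-t}m$ and let $t$ increase from 0. It suffices to show that $RB^8$ can have a positive derivative only when $RB^8<1$.

Put $c=(1-m^2)^{-1/2}$, so that $y=\mathbb E[c^2-1]$ and $dc/dt=-c(c^2-1)$. Let $\mathbb E_*$ denote expectation under the probability distribution $(c^2-1)\mu/y$, and put $r=\mathbb E_*[1/c]$. Differentiation and Jensen's inequality give

$$\frac{d}{dt}\log(RB^8)=8y\Big(\frac rB-\frac{\mathbb E_*c^2}R\Big)\le8y\Big(\frac rB-\frac1{r^2R}\Big).$$

Suppose that the derivative is positive. Then $r>1/D$, where $D=(R/B)^{1/3}\ge1$. The function $z^2/(1+z)$ is convex and increasing for $z\ge0$, so

$$1-B=y\,\mathbb E_*\frac{c^{-2}}{1+c^{-1}}\ge\frac{yr^2}{1+r}>\frac y{D(D+1)}.$$

Substituting $4y=BD^3-1$ and rearranging, we find

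$$B<\frac{(2D+1)^2}{D(D+2)^2}.$$

Write $D=g^3$. Then $g(D+2)-(2D+1)=(g-1)^3(g+1)\ge0$, and so $B<1/g$. Therefore $RB^8=(gB)^9<1$, as required.

The first consequence follows from $\sqrt{1-m^2}\ge1-|m|$. For (7), we use $\sqrt{1-m^2}\ge1-\frac12m^2-\frac12m^4$. With Theorem 3.1, this gives $B\ge1-\frac12x-\frac32x^2$, and hence $4y\le B^{-8}-1\le4x+O(x^2)$. $\square$

## 4. The cost of replacing clades by single taxa

We mark quantities that refer to the collapsed trees with a hat. Since collapsing is a form of data processing, $\hat d\le d$ and $k\le\hat k$.

Consider first the effect of collapsing one clade. Let $\kappa(L)$ be the smallest constant such that

$$d^2\le\kappa(L)\,\hat d^{\,2}$$

whenever the collapsed clade has effective length at least $L$. The backbones and the other clades are arbitrary.

**Theorem 4.1.**

*(i) The constant $\kappa(L)$ is finite for every $L>0$. It satisfies*

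$$2\le\kappa(L)\le2+O(e^{-4L})\quad\text{as }L\to\infty,\qquad\kappa(L)=L^{-7+o(1)}\quad\text{as }L\to0.$$

*Both lower bounds arise for binary trees with four clades around a short edge, and in these examples they also hold for the ratio $\hat k/k$.*

*(ii) If a clade has effective length $\ell>\frac14\log6\approx0.448$, then replacing it by a single edge of length $\ell-\frac14\log6$ cannot decrease the Hellinger distance.*

*Proof:* We begin by isolating the dependence of $d$ on the chosen clade. This step is a version of the comparison of channels by $\chi^2$-divergence (Makur and Polyanskiy, 2018; Gu et al., 2020).

Let $o$ be the pattern outside the clade and $s$ the pattern inside it. They are conditionally independent given the root state of the clade. So their joint probability under $T$ is $\mu(s)(U_o+V_om(s))$, where $U_o>0$ and $|V_o|\le U_o$. The numbers $U_o$ and $V_o$ do not depend on the clade. The same holds under $T'$, with $U_o'$ and $V_o'$. For $f,f'>0$ we have the elementary integral

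$$(\sqrt f-\sqrt{f'})^2=\frac2\pi\int_0^1\frac{(f-f')^2}{tf+(1-t)f'}\sqrt{t(1-t)}\,dt.$$

It expresses $d^2$ as a non-negative combination, over $o$ and $t$, of terms

$$\mathbb E\frac{(\alpha+\gamma m)^2}{1+bm}=\alpha^2+(\gamma-\alpha b)^2F(b),\qquad F(b)=\mathbb E\frac{m^2}{1-b^2m^2}. \tag{8}$$

Here $\alpha=U_o-U_o'$, $\gamma=V_o-V_o'$ and $b=(tV_o+(1-t)V_o')/(tU_o+(1-t)U_o')\in[-1,1]$. To check (8), write $\alpha+\gamma m=\alpha(1+bm)+(\gamma-\alpha b)m$ and use the symmetry of $m$. Thus $d^2$ depends on the clade only through $F$, and it is non-decreasing in $F$.

With $\zeta=m^2/(1-m^2)$, the integrand of $F$ is $\zeta/(1+(1-b^2)\zeta)$, which is concave in $\zeta$. Therefore

$$F(b)\le\frac y{1+(1-b^2)y}, \tag{9}$$

with equality for a single edge. The collapsed edge has $\hat y=a^2/(1-a^2)$, and $\hat y\le y$ by Jensen's inequality. It follows that

$$d^2\le\frac y{\hat y}\,\hat d^{\,2}. \tag{10}$$

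*Upper bounds in (i).* By (7) and Theorem 3.1, there is an absolute constant $a_0>0$ such that, for $a\le a_0$,

$$y/\hat y\le y/a^2\le2+O(a^2).$$

For $a>a_0$, Proposition 3.3 gives $y/\hat y=O((1-a)^{-7})$. Since $a\le e^{-2L}$, finiteness and both upper bounds follow from (10).

*Lower bounds in (i).* Take the backbones $12|34$ and $13|24$, with interior edge of length $l_0$ and pendant edges of length zero. Relative to $\mu_1\mu_2\mu_3\mu_4$, a pattern has density equal to the average of $\prod_i(1+\sigma_im_i)$ over the root states $\sigma_i$ of the clades. The two densities differ by

$$(1-e^{-2l_0})(m_1-m_4)(m_2-m_3).$$

As $l_0\to0$, both tend to $W=\frac12\prod(1+m_i)+\frac12\prod(1-m_i)>0$. So, for fixed clades,

$$\lim_{l_0\to0}\frac{d^2}{l_0^2}=\mathbb E\frac{(m_1-m_4)^2(m_2-m_3)^2}W, \tag{11}$$

where the $m_i$ are independent. Lemma 2.1(ii) applies as $l_0\to0$, so $\hat k/k$ and $d^2/\hat d^{\,2}$ have the same limit. In both examples below, we collapse $C_1$.

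First, let $C_1$ be a cherry with a stem, with correlation $\theta$ on all three edges. Let $C_2$, $C_3$ and $C_4$ be single edges with correlations $\theta$, $\theta$ and $\theta^3$. As $\theta\to0$, we have $W\to1$ uniformly, and (11) is asymptotic to $(x_1+x_4)(x_2+x_3)$. Since $x_4=o(a_1^2)$, Eqn. (6) shows that collapsing $C_1$ divides this by a factor tending to 2. Hence $\kappa(L)\ge2$ for all $L$.

Second, let $C_2$, $C_3$ and $C_4$ be single edges, and let the length of $C_4$ tend to zero. By symmetry we may set $m_4=1$ in the limit, and then (11) factorizes as

$$\mathbb E\frac{(1-m_1)^2}{1+m_1}\cdot\mathbb E\frac{(m_2-m_3)^2}{(1+m_2)(1+m_3)}.$$

The first factor is $1+4y_1$ and the second is positive. So every clade of effective length at least $L$ satisfies

$$\kappa(L)\ge\frac{1+4y}{1+4\hat y}\ge\tfrac14(1-e^{-4L})(1+4y). \tag{12}$$

For small $L$, choose $\lambda$ with $\Phi(-\sqrt\lambda)=2L$, so that $\lambda\sim2\log(1/L)$. Take a star with $N$ edges of correlation $\theta=\sqrt{\lambda/N}$. Here ML is majority vote, so $p\to2L$ as $N\to\infty$ by the central limit theorem. In particular, $\ell\ge p>L$ for large $N$. Also,

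$$1+4y=\Big(\frac{1+3\theta^2}{1-\theta^2}\Big)^N\longrightarrow e^{4\lambda}=L^{-8+o(1)}.$$

Now (12) gives $\kappa(L)\ge L^{-7+o(1)}$. By continuity, the star can be given a stem and made binary using sufficiently short edges.

*Part (ii).* The right side of (9) is the function $F$ of a single edge with squared correlation $y/(1+y)$. It therefore suffices to prove that $y/(1+y)\le6a^2$. Put $\tau=1-x$. Since $\mathbb E\sqrt{1-m^2}\ge\tau$, Proposition 3.3 gives

$$\frac y{1+y}\le\frac{1-\tau^8}{1+3\tau^8}=x\,\frac{1+\tau+\dots+\tau^7}{1+3\tau^8}.$$

The weighted arithmetic–geometric mean inequality gives $\tau^j\le0.8^j\big[1-\frac j8+\frac j8(\tau/0.8)^8\big]$. Summing over $0\le j\le7$ bounds the last numerator by $2.92+7.41\tau^8$. Hence $y/(1+y)\le3x\le6a^2$. $\square$

Suppose that all $n$ clades have effective length at least $\delta$, as they do if their stems are that long. Collapsing them one at a time, Theorem 4.1 and Lemma 2.1(i) give

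$$k\le\hat k\le C_\epsilon\,\kappa(\delta)^n\,k,$$

where $C_\epsilon$ depends only on $\epsilon$. Under this condition, any bound for distinguishing two four-taxon trees carries over to four clades, with the effective lengths (1) and a change of constant.

### 4.1. Clades with long effective branches

For long effective branches, repeated use of Theorem 4.1 would allow a loss of about $2^n$. The true worst case is 4 for every $n\ge2$, because the signal is carried by pairs of clades.

Let $t_{ij}$ and $t_{ij}'$ be the distances between leaves $i$ and $j$ in the two backbones. We assume that they differ for at least one pair.

**Theorem 4.2.** *Fix $n\ge2$ and $\epsilon\in(0,\frac12)$, and suppose that all $n$ clades have effective length at least $L$. As $L\to\infty$, uniformly over the backbones and the clades,*

$$k=(1+o(1))\frac{4z_\epsilon^2}H,\qquad\text{where }H=\sum_{i<j}\big(e^{-2t_{ij}}-e^{-2t'_{ij}}\big)^2x_ix_j. \tag{13}$$

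*If $\hat k$ is the sequence length required after all the clades are collapsed, then*

$$k\le\hat k\le(4+o(1))\,k.$$

*For every such pair of backbones, the constant 4 is best possible.*

*Proof:* Expectations below refer to $\mu_1\cdots\mu_n$, under which the $m_i$ are independent and symmetric. Implied constants depend only on $n$. Relative to this distribution, the pattern density under $T$ is

$$f=\sum_{I\subseteq\{1,\dots,n\}}c_I\prod_{i\in I}m_i,$$

where $c_I$ is the mean of the product of the root states of the clades in $I$. Define $f'$ and $c_I'$ in the same way for $T'$, and put $\Delta_I=c_I-c_I'$.

We have $c_\emptyset=1$, $c_{ij}=e^{-2t_{ij}}$, and $c_I=0$ when $|I|$ is odd. When $|I|$ is even, $c_I$ is the product of the correlations of the edges that split $I$ into two odd parts. The paths of any pairing of $I$ cover these edges. A pairing whose paths use the fewest edges in total has edge-disjoint paths, and so uses exactly these edges. Thus $c_I$ is the maximum of $\prod c_{ij}$ over the pairings of $I$. As all the factors lie in $[0,1]$,

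$$|\Delta_I|\le\sum_{\{i,j\}\subseteq I}|\Delta_{ij}|.$$

By Theorem 3.1, $x_i\le2e^{-4L}$. Orthogonality now gives

$$\mathbb E(f-f')^2=\sum_I\Delta_I^2\prod_{i\in I}x_i=(1+o(1))H. \tag{14}$$

The bound on $\Delta_I$ also gives the pointwise estimate $(f-f')^2=O\big(\sum_{i<j}\Delta_{ij}^2m_i^2m_j^2\big)$.

Let $\mathcal A$ be the event that $|m_r|>e^{-L}$ for some $r$, and put $G=2^n\prod_i(1-m_i^2)^{-1}$. The density $f$ is an average of products $\prod(1\pm m_i)$, so $f\ge\prod(1-|m_i|)\ge1/G$. Both $(f-f')^2$ and $(\sqrt f-\sqrt{f'})^2$ are therefore at most $G(f-f')^2$. By (7), each clade satisfies

$$\mathbb E\frac1{1-m^2}=1+y=O(1),\qquad\mathbb E\frac{m^2}{1-m^2}=O(x),\qquad\mathbb E\frac{m^4}{1-m^2}=y-x=O(x^2).$$

Hence $\mathbb E[Gm_i^2m_j^2m_r^2]=O(x_ix_jx_r)$ for $i\ne j$, including when $r\in\{i,j\}$. Since $\mathbf 1_{\mathcal A}\le e^{2L}\sum_rm_r^2$, we obtain

$$\mathbb E\big[G(f-f')^2\mathbf 1_{\mathcal A}\big]=O(e^{-2L}H). \tag{15}$$

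Outside $\mathcal A$, both $f$ and $f'$ equal $1+O(e^{-L})$. Together with (14) and (15), this shows that $d^2=(1+o(1))H/4$. It also verifies the hypothesis of Lemma 2.1(ii) along any sequence of examples with $L\to\infty$. This proves (13), with the stated uniformity.

Collapsing preserves the effective lengths and replaces each $x_i$ by $a_i^2$. So $\hat k/k=(1+o(1))H/\hat H$, and Theorem 3.1 gives $H/\hat H\le4$. If every clade is a cherry with edge correlations $\theta$, with or without a stem, then (6) gives $H/\hat H=4/(1+\theta^2)^2$. This tends to 4 as $\theta\to0$. $\square$

In this regime, then, the worst case for the approximation already occurs with two taxa in each clade.

## 5. Extensions and concluding comments

### 5.1. Estimating the effective length

Approximating the ML accuracy on a given tree is a computational problem in its own right (Ma and Zhang, 2011). Theorem 3.1 yields a simple estimate. Give an edge whose ends lie at distances $t_1<t_2$ from the root the resistance $e^{4t_2}-e^{4t_1}$. Let $\Omega$ be the effective resistance between the root and the set of leaves. Joining adds the values of $1/\Omega$, and extension by a length $l$ multiplies $1+\Omega$ by $e^{4l}$. So $\Omega$ can be found in one pass through the clade.

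**Proposition 5.1.** *Every clade satisfies*

$$\frac1{\sqrt{2(1+\Omega)}}\le1-2p\le\sqrt{\frac3{1+\Omega}}.$$

*The constant in the lower bound is optimal. In particular, $\ell$ differs from $\frac14\log(1+\Omega)$ by at most $\frac14\log3$.*

*Proof:* By Theorem 3.1, it suffices to show that $1\le x(1+\Omega)\le3$. The first inequality is the argument of Evans et al. (2000). The second follows the recursion of Pemantle and Peres (2010), here with a constant that is independent of the edge lengths.

Let $w_v$ be the current reaching leaf $v$ in the unit current flow from the root, and let $t_v$ be the distance of $v$ from the root. Put $Z=\sum_vw_ve^{2t_v}s_v$. Then $\mathbb E[Zm]=\sum_vw_v=1$. Writing $u\wedge v$ for the most recent common ancestor of $u$ and $v$, we also have

$$\mathbb E Z^2=\sum_{u,v}w_uw_ve^{4t_{u\wedge v}}=1+\Omega.$$

The Cauchy–Schwarz inequality gives $x(1+\Omega)\ge1$.

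Next, let $K=\mathbb E[m\operatorname{artanh}m]$. This is half the Kullback–Leibler divergence of $P^+$ from $P^-$, so it adds under joining. We claim that $K\le3/\Omega$. For a single edge, $K\le\theta^2/(1-\theta^2)=1/\Omega$. For extension, observe that

$$\frac{m^2}{1-m^2}-m\operatorname{artanh}m=\sum_{j\ge1}\frac{2j}{2j+1}m^{2j+2}\ge\frac23\cdot\frac{m^4}{1-m^2}\ge\frac23(m\operatorname{artanh}m)^2,$$

where the last step uses $h\le\sinh h$ for $h=\operatorname{artanh}|m|$. When $m$ is replaced by $e^{-t}m$, Jensen's inequality therefore gives $-dK/dt\ge2K+\frac23K^2$. So $1+3/K$ grows by a factor of at least $e^{2t}$, while $1+\Omega$ grows by exactly that factor. This proves the claim.

Comparing power series shows that $m\operatorname{artanh}m\ge m^2/(1-m^2/3)$. Hence $K\ge x/(1-x/3)$, and so $3/x\ge1+3/K\ge1+\Omega$. Finally, a cherry has $2(1+\Omega)a^2=1+\theta^2$, which shows that the lower bound is optimal. $\square$

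### 5.2. Models with more states

Consider the symmetric model on $q$ states, which is the Jukes–Cantor model when $q=4$. An edge of length $l$ copies the state with probability $\theta=e^{-ql/(q-1)}$, and otherwise draws a uniform state. Define the effective length, as before, by matching the ML accuracy, with ties broken uniformly. A cruder argument shows that the approximation is still correct up to a constant factor.

**Proposition 5.2.** *For each $q\ge2$ and $\delta>0$, there is a constant $C(q,\delta)$ such that collapsing any clade with a stem of length at least $\delta$ gives*

$$\hat d^{\,2}\le d^2\le C(q,\delta)\,\hat d^{\,2}.$$

*Proof:* The first inequality is again data processing. For the second, write the pattern distribution given root state $j$ as $(1+m_j)\mu$. The vector $m$ has mean zero and lies in the simplex $M=\{m:m_j\ge-1,\ \sum_jm_j=0\}$. Put $\langle u,v\rangle=\frac1q\sum_ju_jv_j$ and $x=\mathbb E\|m\|^2$. Extension multiplies $m$ by $\theta$. Joining two clades with vectors $u$ and $v$ gives

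$$\mu=(1+\langle u,v\rangle)\mu_1\mu_2,\qquad1+m_j=\frac{(1+u_j)(1+v_j)}{1+\langle u,v\rangle}.$$

Let $\Psi$ be $\|\cdot\|^2$ or $\|\cdot\|^4$. We first show that, for some $A=A(q)\ge1$,

$$|\mathbb E\Psi(m)-\mathbb E\Psi(u)-\mathbb E\Psi(v)|\le Ax_1x_2. \tag{16}$$

The difference in (16) is the mean under $\mu_1\mu_2$ of

$$h(u,v)=(1+\langle u,v\rangle)\Psi(m)-\Psi(u)-\Psi(v).$$

This function is bounded, is smooth where $\langle u,v\rangle>-1$, and vanishes when $u=0$ or $v=0$. Its mean is unchanged if we replace it by

$$\tilde h=h-D_uh(0,v)u-D_vh(u,0)v+D_uD_vh(0,0)[u,v].$$

The function $\tilde h$ vanishes to second order in $u$ at $u=0$, and in $v$ at $v=0$. The set $\{(u,v)\in M^2:\langle u,v\rangle\ge-\frac12\}$ is compact and is preserved by shrinking $u$ or $v$. On this set, Taylor's theorem gives $|\tilde h|\le A\|u\|^2\|v\|^2$. Outside it, $\|u\|\|v\|>\frac12$, so the same bound follows from boundedness after increasing $A$. This proves (16).

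We now show by induction that $\mathbb E\|m\|^4\le4Aq\,x^2$. This holds for a single edge, where $\|m\|$ is constant, and it is preserved by extension. It is automatic when $x\ge1/(4A)$, because $\|m\|^2\le q$. For a join with $x<1/(4A)$, the conditional Jensen inequality gives $x_1,x_2\le x$. Then (16) yields

$$x^2\ge(x_1+x_2-Ax_1x_2)^2\ge x_1^2+x_2^2+x_1x_2.$$

Applying (16) again, $\mathbb E\|m\|^4\le4Aq(x_1^2+x_2^2)+Ax_1x_2\le4Aq\,x^2$.

Hölder's inequality now gives $x\le4Aq(\mathbb E\|m\|)^2$. We also have $\|m\|\le(q-1)\max_jm_j$. The collapsed edge has parameter $\hat\theta=\mathbb E[\max_jm_j]/(q-1)$, and $\hat x=(q-1)\hat\theta^2$. Thus $x\le C'\hat x$ for some $C'=C'(q)\ge1$.

Finally, repeat the derivation of (8). Its terms become

$$\alpha^2+\mathbb E\frac{\langle w,m\rangle^2}{1+\langle b,m\rangle},$$

where $\alpha$, $w$ and $b$ do not depend on the clade, and $\sum_jw_j=0$. The denominator is a convex combination of the numbers $1+m_j$. For both the clade and the collapsed edge, it therefore lies in $[\rho,q]$, where $\rho=1-e^{-q\delta/(q-1)}$. By permutation symmetry, $\mathbb E\langle w,m\rangle^2=x\|w\|^2/(q-1)$. So we may take $C(q,\delta)=qC'/\rho$. $\square$

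We have not determined the optimal constants for $q>2$. Like the original proposal, our results assume that the topology and edge lengths within each clade are known. It would be useful to learn how much is lost when these must be estimated from the same sites, or when rates vary across sites.
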